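# Simultaneous Unitary Similarity and Equivalence up to Phases and Relabelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Simultaneous Unitary Similarity (S.U.S) for matrices that carry neither fixed labels nor fixed phases. The input consists of $n\times n$ matrices $A_1,\dots,A_p$ and $B_1,\dots,B_p$ over a number field, and generators of a permutation group $G\le S_p$. The *monomial S.U.S problem* asks whether $UA_lU^*=t_lB_{g(l)}$ for all $l$, for some unitary $U$, some $g\in G$ and some scalars $t_l$ of modulus one. We prove that this problem is equivalent to String Isomorphism under deterministic polynomial time Turing reductions. The same holds for Simultaneous Unitary Equivalence (S.U.Eq), and for both problems without phases. No genericity or eigenvalue gap is assumed.

Unitary equivalence of unordered sets of quantum gates, measurement operators or subspaces, given exactly, is therefore decidable in quasipolynomial time. The time is polynomial when $G$ is solvable, and in particular when only the phases and $U$ are unknown. For $G=S_p$ the problem is at least as hard as Graph Isomorphism.

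The main step is a polynomial time reduction from the stabilizer of a vector, in any rational representation of a permutation group, to stabilizers of strings. It uses the classification of finite simple groups. For the problems without phases we also obtain a canonical labelling and complete invariants.

## 1 Introduction

Two ordered collections of matrices are simultaneously unitarily similar exactly when the traces of all words in the matrices and their adjoints agree [2, 3]. Canonical forms can be reached by repeatedly splitting the space into blocks [4]. Harikrishna, Rao and Ramakrishnan [1] combine this splitting with products along the paths of a graph. They solve the S.U.S and S.U.Eq problems in $O(pn^4)$ operations, and they point to quantum gates and quantum states as applications.

These algorithms must be told which $B_l$ corresponds to each $A_l$, and with which phase. In the applications this is often unknown. A gate is defined only up to a phase. A measurement, or a configuration of subspaces, is an unordered set of positive matrices. Gate sets and unitary error bases have both ambiguities. The equation to be solved is then
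$$UA_lU^*=t_lB_{g(l)}\qquad(l=1,\dots,p),\tag{1}$$
with $U$, the phases $t_l$ and the permutation $g$ all unknown.

Several neighbouring problems have been studied. Chien and Waldron [5] give complete invariants for vectors up to phases. Bürgisser et al. [6] solve orbit problems for tori in polynomial time. If arbitrary unitary combinations of the $B_l$ are allowed, (1) becomes unitary tensor isomorphism, which is Graph Isomorphism hard [7] and easy on average [8]. D'Alconzo [9] studies a monomial group acting together with general linear groups. We know of no earlier subexponential worst case algorithm for (1), even without phases.

Babai's quasipolynomial algorithm for String Isomorphism [10] does not apply directly. The structure that $g$ must preserve is the list of traces of words, and this list has exponential length. We show that (1) nevertheless reduces to String Isomorphism in polynomial time (Theorem 4). The converse reduction needs only $1\times1$ matrices. So the unknown unitary and the unknown phases cost no more than a polynomial, and any faster algorithm for strings carries over to (1).

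The algorithm imposes the trace conditions in order of word length. The permutations that survive up to a given length act on the span of the short words, up to scalars which we control by path products, as in [1]. The next conditions then ask for the stabilizer of a vector in a representation of polynomial dimension. Such stabilizers were known to be computable in polynomial time for solvable groups and for groups with restricted composition factors [14, 15]. Theorem 2 reduces the problem for arbitrary permutation groups to strings. It finds subgroups of polynomial index whose invariants of degree at most two detect whether a vector is moved.

Several ideas are borrowed. The choice of test words follows equivalence testing of automata [16], and the descent through stabilizers follows Luks [12]. The proof of Theorem 1 starts with the usual Clifford theory reduction and uses the restriction to parabolic subgroups of Landazuri and Seitz [17]. Related bounds for small representations of classical groups appear in [19].

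Section 2 gives the algorithms, Section 3 their complexity, and Section 4 the canonical labelling.

## 2 Algorithms for the monomial S.U.S and S.U.Eq problems

The entries lie in a number field $F\subset\mathbb C$ closed under complex conjugation. The field is part of the input, given by the minimal polynomial of a generator and by the conjugate of that generator. Time is counted in bit operations. Permutation groups are given and returned by generators. We write $\mathbb T$ for the unit circle.

The **monomial S.U.S problem** is to decide whether (1) has a solution with $U$ unitary, $g\in G$ and $t\in\mathbb T^p$. The **monomial S.U.Eq problem** asks the same for $UA_lV^*=t_lB_{g(l)}$, with rectangular matrices and two unitaries. In the versions *without phases* every $t_l$ is $1$.

**String Isomorphism (S.I)** asks whether some element of a given permutation group on a set $\Omega$ carries one colouring of $\Omega$ to another. It is polynomial time equivalent to computing the stabilizer of a colouring [13]. By *the oracle* we mean a routine for the latter task.

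We use the following known results.

**Fact 1** [2, 3]. Two collections of $n\times n$ matrices are simultaneously unitarily similar if and only if every word in the matrices and their adjoints has the same trace for both.

**Fact 2** [20, 21]. Given $a_1,\dots,a_s\in F^\times$, a basis of $\{y\in\mathbb Z^s:\prod a_i^{y_i}=1\}$ can be computed in polynomial time.

**Fact 3** [22–25]. For a subgroup of $S_p$ the following can be computed in polynomial time:

- membership, with a straight-line program in the generators, and the stabilizer of an object whose orbit has polynomial size;
- the derived series, the solvable radical, and a chief series through a given normal subgroup;
- the simple factors of a nonabelian chief factor, with their isomorphism types and faithful actions of degree at most $p$;
- for an alternating or classical factor, its natural action on letters or on the points of the natural module.

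The last item is in [22] for factors of order above $p^8$. A smaller factor can be listed and matched with a standard copy by trying generating pairs.

**Fact 4** [25, 26]. Over finite fields of characteristic $q$ one can construct extensions, and decompose semisimple algebras and modules, in deterministic time polynomial in $q$, the field degrees and the input size.

### 2.1 The simplest case, phases without relabelling

A *word* is a string in the letters $1,\dots,p,1^*,\dots,p^*$. Let $A_w$ be the corresponding product of the $A_l$ and $A_l^*$, and put $f_A(w)=\operatorname{tr}A_w$. The vector $\deg w\in\mathbb Z^p$ counts occurrences of $l$ minus occurrences of $l^*$. We abbreviate $t^{\deg w}$ to $t^w$. Let $\mathcal A_j$ be the span of the $A_w$ with $|w|\le j$, with inner product $\langle X,Y\rangle=\operatorname{tr}X^*Y$.

**Definition 1:** Test words. For a matrix $X$ let $\Pi(X)$ be the operator $Y\mapsto\langle X,Y\rangle X$. Let $W_0$ consist of the empty word. To extend $W_j$ to $W_{j+1}$, scan the words $aw$, with $a$ a letter and $w\in W_j$, in a fixed order. Keep $aw$ if $\Pi(A_{aw})$ is independent of the operators already kept. The *test words* are $Z_0=\emptyset$ and
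$$Z_{j+1}=\{v^*cw:\ v,w\in W_j,\ |c|\le2\}.$$

The operator $\Pi(A_aX)$ depends linearly on $\Pi(X)$. Hence the $\Pi(A_w)$ with $w\in W_j$ form a basis of the span of all $\Pi(A_w)$ with $|w|\le j$, and $|W_j|\le n^4$. Taking ranges shows that the $A_w$ with $w\in W_j$ span $\mathcal A_j$.

**Lemma 1:** Let $B$ be another collection of $n\times n$ matrices. If $f_A=f_B$ on $Z_j$, then $f_A=f_B$ on all words of length at most $2j$. If $f_A=f_B$ on $Z_{n^2}$, the collections are simultaneously unitarily similar.

**Proof:** Suppose the traces agree up to length $2i$, where $i<j$. Then $A_w\mapsto B_w$, for $|w|\le i$, preserves inner products and so extends to a linear map $\phi$ on $\mathcal A_i$. For $|c|\le2$ the sesquilinear forms $\operatorname{tr}(X^*A_cY)$ and $\operatorname{tr}(\phi(X)^*B_c\phi(Y))$ agree on a spanning set, hence everywhere. Every word of length at most $2i+2$ can be written as $v^*cw$ with $|v|,|w|\le i$ and $|c|\le 2$. This proves the first claim by induction.

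The spaces $\mathcal A_i$ grow strictly until they become constant, so the words of $W_{n^2-1}$ span all of them. For $j=n^2$ the induction therefore continues for every $i$, and Fact 1 applies. ∎

This settles the case of trivial $G$. By Lemma 1 we must solve
$$f_A(z)=t^zf_B(z)\qquad(z\in Z_{n^2}).\tag{2}$$
Check that $|f_A(z)|=|f_B(z)|$, and discard the words of trace zero. Every character of a sublattice extends to $\mathbb Z^p$. So (2) is solvable exactly when $\prod_z(f_A(z)/f_B(z))^{y_z}=1$ for every integer relation $\sum_z y_z\deg z=0$. Fact 2 tests this on a basis of the relations.

### 2.2 Algorithm flow

For general $G$ we first compute the symmetries of a single collection $A$. Two collections are compared in Section 2.5. Write $f=f_A$.

**Definition 2:** A pair $\sigma=(g,t)\in G\times\mathbb T^p$ acts on linear combinations of words by $w\mapsto t^w\,gw$, where $g$ renames the letters. These maps form a group. Let $\Gamma_j$ be the subgroup defined by
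$$t^wf(gw)=f(w)\qquad(|w|\le2j),$$
and let $G_j$ be its image in $G$.

We have $G_0=G$. By Lemma 1, $G_{n^2}$ is the *symmetry group* of $A$: the group of all $g\in G$ for which $UA_lU^*=t_lA_{g(l)}$ has a solution $U,t$.

> **Input:** the collection $A$ and generators of $G_0=G$.
>
> **For** $j=0,\dots,n^2-1$:
> 1. Split $\mathcal A_j$ into blocks using a graph on $W_j$. Compute the action of $G_j$ on them by path products.
> 2. Find the subgroup that preserves the traces of length at most $2j+2$ blockwise, up to phases (Theorem 2).
> 3. Inside it, find the subgroup $G_{j+1}$ for which these phases can be cancelled (Lemma 4).
>
> **Output:** generators of $G_{n^2}$.

### 2.3 The stabilizer of a vector

#### 2.3.1 Atlases of polynomial size

**Definition 3:** Let $\pi:H\to PGL(X)$ be a projective representation. Then $H$ acts on the pairs $(Y,P)$, where $Y\ne0$ is a subspace of $X$ and $P\in\operatorname{End}(Y)$. An *atlas* is a nonempty finite $H$-invariant set of such pairs in which, for each $Y$ that occurs, the operators paired with $Y$ span $\operatorname{End}(Y)$. Its *size* is the number of pairs.

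Atlases can be combined in two ways.

**(R1)** Suppose $H'\le H$ preserves a subspace $X'$ and has an atlas of size $s$ on it. The union of its translates is an atlas for $H$, of size at most $[\pi(H):\pi(H')]\,s$.

**(R2)** Suppose $X=\bigotimes X_i$ and $H$ permutes the subalgebras $\operatorname{End}(X_i)$. For one $i$ in each orbit take an atlas on $X_i$ for the stabilizer of $i$, and transport it to the other factors in that orbit. The pairs $(\bigotimes Y_i,\bigotimes P_i)$ form an atlas. Its size is at most the product of the sizes over all factors.

These rules will leave us with almost simple groups. For those we need one consequence of the classification and one lemma.

**Fact 5** ([17]; [18, §4.1 and Chapter 5]). There are constants $k_0\ge8$ and $c_0$ such that every nonabelian finite simple group $T$ satisfies one of the following.

- **(a)** $|\operatorname{Aut}T|\le r^{c_0}$ whenever $T$ has a nontrivial projective representation of dimension $r$ in characteristic not dividing $|T|$.
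- **(b)** $T$ is the alternating group $\mathrm{Alt}_m$ with $m>k_0$.
- **(c)** $T$ is classical of dimension above $k_0$, and the following holds. Let $\nu$ be the cardinality of the natural module. Let $L$ be the last term of the derived series of the stabilizer of a singular point (any point in the linear case), and let $Q$ be the solvable radical of $L$. Then $[\operatorname{Aut}T:L]\le\nu^3$, the subgroup $Q$ is not central in $L$, and $L/Q$ is simple with no nontrivial action on fewer than $\nu^{1/2}$ points.

Case (a) covers the groups of bounded order or bounded Lie rank. In case (c), $L/Q$ is classical of dimension smaller by at most two. Moreover, $L$ itself has no nontrivial action on $\delta<\nu^{1/2}$ points. The image of such an action is perfect, so it has $L/Q$ as a composition factor, and composition factors of subgroups of $S_\delta$ embed in $S_\delta$.

For a partition $\mu$ of $m$ put $\mathrm{Alt}_\mu=\prod_i\mathrm{Alt}_{\mu_i}$.

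**Lemma 2:** There is a constant $c_1$ with the following property. In characteristic zero or greater than $m$, every $\mathrm{Alt}_m$-module of dimension $d\ge1$ has a nonzero vector fixed by some $\mathrm{Alt}_\mu$ of index at most $(2d)^{c_1}$. Only $(2d)^{O(1)}$ partitions $\mu$ need to be tried.

**Proof:** We first prove, by induction on $m$, that the irreducible $S_m$-module $S^\lambda$ has such a vector with index at most $d_\lambda^{c_1}$, where $d_\lambda=\dim S^\lambda$. This is clear if $d_\lambda=1$.

Otherwise, conjugating $\lambda$ if necessary, assume that its first row, of length $a$, is at least as long as its first column. Then $a\ge\max(2,\sqrt m)$ and $k=m-a\ge1$. Let $\bar\lambda$ be $\lambda$ without its first row. By Pieri's rule the restriction to $S_a\times S_k$ contains $1\otimes S^{\bar\lambda}$. The index of $\mathrm{Alt}_a\times\mathrm{Alt}_k$ is at most $2\binom ma$, so it suffices to show that
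$$(d_\lambda/d_{\bar\lambda})^{c_1}\ge2\tbinom ma .$$
The ratio exceeds $1$, because $S_a$ acts nontrivially on $S^\lambda$. Any bounded range of $m$ is thus covered by enlarging $c_1$, and we may assume that $a$ is large.

The hook length formula gives
$$\frac{d_\lambda}{d_{\bar\lambda}}=\frac1J\binom ma,\qquad J=\prod_{i=1}^a\Big(1+\frac{x_i}i\Big).$$
Here $x_1\le\dots\le x_a<a$ are the column lengths of $\lambda$ minus one, and $\sum x_i=k$. If $k\le a^{3/2}$, Chebyshev's sum inequality gives
$$\ln J\le\frac ka(1+\ln a)\le\min(a,k)\frac{1+\ln a}{\sqrt a}\le\frac12\ln\binom ma,$$
since $\binom ma\ge2^{\min(a,k)}$. If $k>a^{3/2}$, then $J\le\binom{2a}a\le4^a$, while $\binom ma\ge a^{a/2}\ge16^a$. In both cases $d_\lambda/d_{\bar\lambda}\ge\binom ma^{1/2}$, as required.

For an $\mathrm{Alt}_m$-module, apply this to a constituent of the module induced to $S_m$. Each $\mathrm{Alt}_\mu$ is normalized by an odd permutation, so the original module also has a fixed vector. Finally, if $\mu_1$ is the largest part, the index of $\mathrm{Alt}_\mu$ is at least $2^{m-\mu_1-1}$. Hence $m-\mu_1=O(\log 2d)$, which leaves $(2d)^{O(1)}$ partitions. ∎

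**Theorem 1:** There is an absolute constant $C$ with the following property. Let $H\le S_p$, let $q>p$ be an odd prime, and let $\mathbb K\supseteq\mathbb F_{q^2}$ be a finite field. Let $\pi$ be a projective representation of $H$ on $X=\mathbb K^r$, given on generators. Then $\pi$ has an atlas of size at most $r^C$ over an extension of $\mathbb K$ of degree at most $r$. It can be computed in time polynomial in $q$ and the input size.

**Proof:** We use induction on $r$, the case $r=1$ being trivial. We take $C\ge21$, and large enough for Cases 4 and 5 below, which make no recursive call. Since $q\nmid|H|$, all modules and algebras that occur are semisimple.

An absolutely irreducible constituent of dimension $r'$ is defined over an extension of degree at most $r/r'$. By (R1) we may therefore assume that $X$ is absolutely irreducible. Let $M$ be the first term of an ascending chief series of $H$ with $\pi(M)\ne1$. Then $\bar M=\pi(M)$ is isomorphic to the corresponding chief factor. Let $\mathcal B\subseteq\operatorname{End}(X)$ be the algebra spanned by the lifts of the elements of $\bar M$. It is normalized by $H$.

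*Case 1: the centre of $\mathcal B$ has dimension $b\ge2$.* Over the algebraic closure the centre has $b$ primitive idempotents, and $H$ permutes them transitively. The range of one of them has dimension $r/b$ and is defined over an extension of degree at most $b$. Apply induction to its stabilizer and use (R1). The size is at most $b(r/b)^C$.

In the remaining cases $\mathcal B$ is a full matrix algebra of some degree $b\ge2$. Thus $X=X_{\mathcal B}\otimes X_0$, with $\mathcal B=\operatorname{End}(X_{\mathcal B})$.

*Case 2: $\bar M$ is abelian.* Conjugation by $\bar M$ multiplies the lift of each $x\in\bar M$ by a character of $\bar M$, which depends multiplicatively on $x$. It is trivial only for $x=1$, since the centre of $\mathcal B$ consists of scalars. The lifts of distinct elements are therefore independent, and $|\bar M|=b^2$.

Choose one lift for each $H$-orbit on $\bar M$ and take all its $H$-conjugates. If a lift $P$ is conjugate to $\zeta P$, then $\zeta^b=1$, by taking determinants on $X_{\mathcal B}$. So we obtain at most $b^3$ operators. They span $\mathcal B$ and form an atlas on $X_{\mathcal B}$. Induction on $X_0$ and (R2) give size at most $b^3(r/b)^C$.

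*Case 3: $\bar M=T_1\times\dots\times T_s$ with $T_i$ nonabelian simple.* Commutators of lifts from different factors define bicharacters, which are trivial because the factors are perfect. So the algebras spanned by the $T_i$ commute. Their centres lie in the centre of $\mathcal B$, so each is a full matrix algebra. This gives $X=X_1\otimes\dots\otimes X_s\otimes X_0$, with the factors permuted by $H$. If two factors have dimension above one, use induction and (R2).

Otherwise $\bar M=T$ is simple and its lifts span $\operatorname{End}(X)$. An element of $\pi(H)$ that centralizes $T$ commutes with these lifts, again because $T$ is perfect, and so is trivial. Hence $T\le\pi(H)\le\operatorname{Aut}T$. We go through Fact 5.

*Case 4: $T$ is as in (a).* Take the orbit of a line, paired with its identity operator. The size is at most $r^{c_0}$.

*Case 5: $T=\mathrm{Alt}_m$ with $m>k_0$.* The Schur multiplier has order two. If the representation of $T$ lifts to a linear one, let $\Delta$ be the trivial module.

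Otherwise let $\Delta$ be the spinor space of dimension $2^{\lceil m/2\rceil}$. Its endomorphism algebra is generated by $2\lceil m/2\rceil$ anticommuting involutions. Permuting the first $m$ of them gives a projective representation of $T$ with the nontrivial multiplier. In this situation $\lfloor m/4\rfloor$ disjoint Klein four-groups lift on $X$ to commuting quaternion groups. Thus $r\ge2^{\lfloor m/4\rfloor}$ and $\dim\Delta\le r^3$. The two situations are told apart by testing whether the lifts of one such four-group commute.

In both situations $\operatorname{End}(\Delta)$ has a $T$-invariant spanning set $\mathcal S$ with at most $2r^6$ elements, namely the signed monomials in the involutions. Also $\operatorname{Hom}(\Delta,X)$ is a linear $T$-module of dimension at most $r^4$. Its matrices are computed by writing 3-cycles as commutators.

Lemma 2 finds a nonzero map $\iota:\Delta\to X$ fixed by a subgroup of index at most $(2r^4)^{c_1}$. Let $Y$ be its range, and let $\iota':Y\to\Delta$ be a right inverse equivariant under this subgroup. The operators $\iota\gamma\iota'$, for $\gamma\in\mathcal S$, span $\operatorname{End}(Y)$ and are permuted by the subgroup. By (R1) we get an atlas of size at most $4r^6(2r^4)^{c_1}\le r^C$.

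*Case 6: $T$ is as in (c).* Let $H'$ be the preimage of $L$ in $M$, and decompose $X$ into absolutely irreducible summands for $H'$. If $Q$ acted by scalars on every summand, it would be central in $L$. So there is a summand $X'$ on which it does not.

Use a chief series of $H'$ through the preimage of $Q$. Its first term that acts nontrivially in $PGL(X')$ has abelian image. Therefore Case 1 or Case 2 applies to $(H',X')$, with some parameter $b$, and gives an atlas of size at most $r^C/b^{C-3}$.

In Case 1, $L$ acts nontrivially on the $b$ idempotents. In Case 2 it acts nontrivially on the set of at most $b^3$ operators, since the abelian normal subgroup already does. Either way $b^3\ge\nu^{1/2}$. By (R1) the resulting atlas for $H$ has size at most
$$\nu^3\,r^C/b^{18}\le r^C .$$

This completes the induction. Whenever we pass to a subspace, the degree of the field extension is at most the factor by which the dimension drops. In (R2) the degrees at most multiply. So the total degree is at most $r$. There are $O(\log^2 r)$ recursive calls. Each uses Facts 3 and 4, Lemma 2, linear algebra and the enumeration of orbits of size at most $r^C$. ∎

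#### 2.3.2 From atlases to strings

The finite field is used only to find subgroups. The strings are computed over $\mathbb Q$.

**Theorem 2:** Let $G\le S_p$, let $\rho:G\to GL_N(\mathbb Q)$ be a representation that can be evaluated in polynomial time, and let $u\in\mathbb Q^N$. The stabilizer of $u$ can be computed in polynomial time with the oracle. The oracle is called only on actions of subgroups of $G$.

**Proof:** We construct a list of subgroups of polynomial index, independent of $u$, with the following property.

> $(*)$ If every polynomial of degree at most two that is invariant under some listed subgroup is constant on the orbit $Gu$, then $G$ fixes $u$.

Let $q$ be the least odd prime above $p$ that divides no denominator in the matrices of the generators. Its magnitude is polynomial. Reduce $\rho$ modulo $q$. For each absolutely irreducible constituent $\bar X$ compute an atlas, choose a subspace $\bar Y$ occurring in it, and let $H$ be the stabilizer of $\bar Y$. Put on the list

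1. the stabilizers $H_P$ of the pairs $(\bar Y,P)$ in the atlas, and
2. the kernels of the one-dimensional constituents of $\rho|_H$ over the algebraic closure.

Since $q\nmid|G|$, Brauer characters match the modules in characteristic $q$ with the complex modules. The matching respects restriction, duals, tensor products and kernels. The first subgroups have index at most $N^C$. The second have index at most $2N^2$, since a linear character of order $o$ in a rational representation satisfies $\sqrt{o/2}\le\varphi(o)\le N$. So all of them are computed modulo $q$ by enumerating orbits.

The $H$-module $\operatorname{End}(\bar Y)$ is a quotient of the sum of the permutation modules on the $H/H_P$. The same is then true of $\operatorname{End}(Y)$, for some $H$-submodule $Y\neq0$ of the complex constituent $X$ that matches $\bar X$. The family of the $H_P$ is closed under conjugation in $H$. So $\operatorname{End}(Y)$ is spanned by operators each of which is fixed by some $H_P$.

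To prove $(*)$, assume its hypothesis and suppose that $u$ is not fixed. Then there are a nontrivial irreducible constituent $X$ and a $G$-map $\eta:\mathbb C^N\to X$ with $\eta u\ne0$. Give $X$ an invariant inner product, and let $\eta_Y$ be $\eta$ followed by orthogonal projection onto $Y$. The translates of $\eta u$ span $X$. Replacing $u$ by a point of its orbit, we may assume that $y=\eta_Yu\ne0$.

For each operator $P$ in our spanning set, $v\mapsto\langle\eta_Yv,P\eta_Yv\rangle$ is a quadratic polynomial on $\mathbb R^N$ that is invariant under a listed subgroup. Hence
$$\langle hy,Phy\rangle=\langle y,Py\rangle\qquad(h\in H).$$
These operators span $\operatorname{End}(Y)$, so $hy$ is a multiple of $y$. Thus $y$ affords a linear character of $H$, whose kernel is on the list. The linear form $v\mapsto\langle y,\eta v\rangle$ is invariant under that kernel, so it equals $\|y\|^2>0$ on all of $Gu$. But $\sum_{g}\eta(gu)=0$, since $X$ is irreducible and nontrivial. This contradiction proves $(*)$.

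For each listed subgroup $H'$, compute a basis of its rational invariants of degree at most two. These also span the complex ones. Colour the coset $gH'$ by their values at $g^{-1}u$. This defines a string on the disjoint union of the coset spaces, and the string depends equivariantly on $u$. We add the $p$ original points, in a single colour, to keep the action faithful.

The stabilizer of this string contains the stabilizer of $u$. If it equals $G$, then $G$ fixes $u$ by $(*)$. Otherwise replace $G$ by it and repeat. There are at most $\log_2p!$ repetitions. ∎

### 2.4 The refinement step

#### 2.4.1 The word graph and its paths

Fix $j$. Each $\sigma=(g,t)\in\Gamma_j$ preserves the inner products of words of length at most $j$. It therefore defines a unitary map $\hat\sigma$ of $\mathcal A_j$ with $\hat\sigma A_w=t^wA_{gw}$, and $\sigma\mapsto\hat\sigma$ is a representation. We cannot use it directly, because $g$ does not determine $t$, and $t$ need not lie in $F^p$.

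**Definition 4:** The *word graph* has vertex set $W_j$, with $v$ and $w$ adjacent when $f(v^*w)\ne0$. The span of the $A_w$ over one connected component is a *block*. For each block $\alpha$ we fix a root $r_\alpha$ in its component, and a basis chosen among its $A_w$.

**Lemma 3:** The space $\mathcal A_j$ is the orthogonal sum of the blocks, and $\hat\sigma$ permutes them. On a block $\alpha$ we have
$$\hat\sigma|_\alpha=t^{r_\alpha}\Psi_{g,\alpha}.$$
The image block $g\alpha$ and the map $\Psi_{g,\alpha}$ depend only on $g$. The matrix of $\Psi_{g,\alpha}$ has entries in $F$ and is computable in polynomial time.

**Proof:** Orthogonality holds by definition. The operators $\Pi(A_w)$ with $w\in W_j$ preserve every block. By linearity so does $\Pi(A_v)$, for any word $v$ of length at most $j$. Hence every nonzero $A_v$ lies in a single block. Since $\hat\sigma$ sends words to multiples of words and preserves non-orthogonality, it maps each block into a block. So does its inverse.

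On an edge of the graph, Definition 2 gives
$$t^w/t^v=f(v^*w)\big/f(g(v^*w)).$$
Multiplying along a path from the root expresses $\tau_g(w)=t^w/t^{r_\alpha}$ as a product of at most $n^4$ known elements of $F$. The required map is $\Psi_{g,\alpha}A_w=\tau_g(w)A_{gw}$. ∎

#### 2.4.2 Cancelling the phases

**Lemma 4:** Let $H\le S_p$ act on a finite set $E$, and let $R\le\mathbb Z^E$ be an invariant lattice. Let $\chi_g:R\to F^\times$, for $g\in H$, be homomorphisms with
$$\chi_{gh}(x)=\chi_g(hx)\chi_h(x).\tag{3}$$
Suppose the values for the generators of $H$ on a basis of $R$ are given as products of powers, with exponents in binary. Then the subgroup $\{g:\chi_g=1\}$ can be computed in polynomial time with the oracle. The oracle is called only on groups that are subgroups of $H$ modulo an abelian normal subgroup.

**Proof:** By Fact 2 and the Smith normal form, we can identify the group generated by the given field elements with $\mathbb Z^s\times\mathbb Z/m$, where $m\le2[F:\mathbb Q]^2$. By (3) all values of $\chi$ lie in this group. Write $\chi=(\chi',\chi'')$ additively.

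*The free part.* Averaging (3) over $g$ shows that $\chi'_h(x)=\phi(hx)-\phi(x)$ for some linear map $\phi:R\otimes\mathbb Q\to\mathbb Q^s$. Find such a $\phi$ by solving these equations for the generators. Extend it by zero on the orthogonal complement of $R$ in $\mathbb Q^E$, which is invariant. Then $\chi'_g=0$ exactly when $g$ preserves the string $e\mapsto\phi(e)$. Replace $H$ by the stabilizer of this string.

*The torsion part.* We can evaluate $\chi''_g$ for any $g$ by (3) and a straight-line program. Put
$$R_a=R\cap m^a\mathbb Z^E,\qquad H_a=\{g:\chi''_g=0\text{ on }R_a\}.$$
If $D$ is the largest elementary divisor of $R$ in $\mathbb Z^E$, then $R_a\subseteq mR$ for $a\ge1+\log_2D$. For such $a$ we have $H_a=H$. We descend from there to $H_0$.

Division by $m^a$ embeds $\bar R=R_a/R_{a+1}$ equivariantly in $(\mathbb Z/m)^E$. For $g\in H_{a+1}$, the map $\chi''_g$ induces a homomorphism $\bar R\to\mathbb Z/m$. Since $\mathbb Z/m$ is self-injective, this homomorphism is the dot product with some $y\in(\mathbb Z/m)^E$.

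By (3), the set of all such pairs $(g,y)$ is a group. It acts on the original $p$ points through $g$, and on $E\times\mathbb Z/m$ by $(e,k)\mapsto(ge,k+y_e)$. It is generated by lifts of the generators of $H_{a+1}$ together with the pairs $(1,y)$ for $y\perp\bar R$. Generators are thus found by linear algebra modulo $m$.

An element $g$ lies in $H_a$ exactly when $(g,0)$ lies in this group. Hence $H_a$ is the image of the stabilizer of the subset $E\times\{0\}$, which costs one call to the oracle. ∎

**Theorem 3:** The symmetry group of a collection $A$ inside $G$ can be computed in polynomial time with the oracle.

**Proof:** It suffices to compute $G_{j+1}$ from $G_j$. Consider the triples $e=(\alpha,c,\beta)$, where $\alpha,\beta$ are blocks and $c$ is a word of length at most two. Let $\mathcal Y_e$ be the space of sesquilinear forms on $\alpha\times\beta$, and put
$$K_e(X,Y)=\operatorname{tr}(X^*A_cY),\qquad d_e=\deg(r_\alpha^*\,c\,r_\beta).$$
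The group $\Gamma_j$ acts linearly on $\bigoplus_e\mathcal Y_e$. The element $\sigma=(g,t)$ sends a form $k\in\mathcal Y_e$ to $t^{-\deg c}\,k(\hat\sigma^{-1}\cdot,\hat\sigma^{-1}\cdot)\in\mathcal Y_{ge}$.

Evaluating on words shows that $\Gamma_{j+1}$ is the stabilizer of $K=(K_e)$. By Lemma 3, $\sigma$ acts on $\mathcal Y_e$ as $t^{-d_e}\Phi_{g,e}$, where $\Phi_{g,e}$ is a computable matrix over $F$ that depends only on $g$.

*Matching up to phases.* The scalars $t^{-d_e}$ cancel on $\bigoplus_e\mathcal Y_e\otimes\overline{\mathcal Y_e}$. So the matrices $\Phi_{g,e}\otimes\overline{\Phi_{g,e}}$ define a linear representation of $G_j$ over $F$, which we regard as a representation over $\mathbb Q$. By Theorem 2 we compute the stabilizer $H$ of the vector $(K_e\otimes\overline{K_e})$. It contains $G_{j+1}$ and permutes the set $E=\{e:K_e\ne0\}$. For $g\in H$ and $e\in E$ we have
$$\Phi_{g,e}K_e=\kappa_{g,e}K_{ge},\qquad\kappa_{g,e}\in F\cap\mathbb T.$$

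*Matching the phases.* For $\sigma=(g,t)\in\Gamma_j$ with $g\in H$, we now have $\sigma K_e=\theta_\sigma(e)K_{ge}$, where $\theta_\sigma(e)=t^{-d_e}\kappa_{g,e}$. Extend $\theta_\sigma$ to a character of $\mathbb Z^E$. If $\sigma'$ lies over $g'$, then
$$\theta_{\sigma\sigma'}(x)=\theta_\sigma(g'x)\,\theta_{\sigma'}(x).\tag{4}$$
An element $g\in H$ belongs to $G_{j+1}$ exactly when $\theta_\sigma=1$ for some $\sigma$ over $g$.

Let $D_j$ be the kernel of $\Gamma_j\to G_j$. By Lemma 1 it is the annihilator in $\mathbb T^p$ of the lattice $\Lambda$ generated by the $\deg z$ with $z\in Z_j$ and $f(z)\ne0$. The characters $\theta_\delta$, for $\delta\in D_j$, form a closed subgroup of $\mathbb T^E$. Its annihilator is
$$R=\Big\{x\in\mathbb Z^E:\ \sum_e x_ed_e\in\Lambda\Big\}.$$
By duality, the $\theta_\delta$ are precisely the characters that are trivial on $R$. The lattice $R$ is $H$-invariant, since $D_j$ is normal and (4) gives $\theta_{\sigma^{-1}\delta\sigma}(x)=\theta_\delta(gx)$.

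We also have $\theta_{\sigma\delta}=\theta_\sigma\theta_\delta$. It follows that $\chi_g=\theta_\sigma|_R$ depends only on $g$ and satisfies (3), and that $G_{j+1}=\{g\in H:\chi_g=1\}$.

For $x\in R$, find integers $y_z$ with $\sum_e x_ed_e=\sum_z y_z\deg z$, where $z$ runs over the words that generate $\Lambda$. Since $t^z=f(z)/f(gz)$,
$$\chi_g(x)=\prod_e\kappa_{g,e}^{\,x_e}\ \prod_z\big(f(gz)/f(z)\big)^{y_z}.$$
Lemma 4 now computes $G_{j+1}$. ∎

### 2.5 Two collections, and the S.U.Eq problem

Given $A$ and $B$, form the $2p$ matrices $A_l\oplus0$ and $0\oplus B_l$. Compute their symmetry group inside the wreath product $G\wr S_2$. We claim that (1) is solvable exactly when some symmetry exchanges the two halves of the labels.

A solution of (1) gives such a symmetry, implemented by $\begin{pmatrix}0&U^*\\U&0\end{pmatrix}$. Conversely, such a symmetry gives $g\in G$ and $t$ with $f_A(w)=t^wf_B(gw)$ for all nonempty words. The empty word has trace $n$ on both sides, so Fact 1 supplies $U$.

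For S.U.Eq, replace each matrix $A_l$ by $\begin{pmatrix}0&A_l\\0&0\end{pmatrix}$, and likewise each $B_l$. Add the projection $I\oplus0$ to both collections, under a new label fixed by $G$. This forces the unitary to have the form $U\oplus V$.

To forbid phases in a square instance, replace $A_l$ and $B_l$ by $A_l\oplus1$ and $B_l\oplus1$, and add $0\oplus1$ under a new fixed label. The unitary must then preserve the last coordinate line, which forces $t_l=1$.

## 3 Computational Complexity

The algorithm has $O(n^2)$ rounds. A round uses $O(p^2n^8)$ test words, and it applies Theorem 2 to a representation of dimension $O(p^2n^8[F:\mathbb Q])$. Only permutations are carried from one round to the next. All field elements are recomputed from the input by polynomial time linear algebra, so their lengths do not compound.

**Theorem 4:** Consider the monomial S.U.S and S.U.Eq problems, with or without phases, for matrices over a number field and a group $G\le S_p$ given by generators.

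1. Each problem is equivalent to S.I under deterministic polynomial time Turing reductions.
2. Each is decidable in deterministic time $\exp((\log\ell)^{O(1)})$, where $\ell$ is the input length.
3. Each is decidable in polynomial time if $G$ is solvable or, more generally, if its nonabelian composition factors have bounded order.
4. Each remains Graph Isomorphism hard when $G=S_p$.

When a solution exists, the algorithm returns an admissible permutation $g$.

**Proof:** Theorem 3 and Section 2.5 reduce the problems to S.I and produce $g$. For the converse, write the colours of two strings as positive integers and regard them as $1\times1$ matrices. This proves part 1, and part 2 follows from [10].

For part 3, every group passed to the oracle is, modulo an abelian normal subgroup, a subgroup of $G\wr S_2$. Its nonabelian composition factors therefore have bounded order. For such groups S.I is solvable in polynomial time [12, 13].

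For part 4, represent a vertex $v$ of a graph by the diagonal matrix unit $E_{vv}$, and an edge $uv$ by $E_{uu}+E_{vv}$. A solution preserves ranks and inclusions of ranges, so it induces an isomorphism of graphs. Conversely, an isomorphism gives a solution in which the unitaries are permutation matrices. ∎

Once $g$ is known, the admissible phases are the solutions of (2) for the relabelled collection. For each of them, finding $U$ is an ordinary S.U.S problem. We make no claim that $t$ and $U$ have short exact descriptions.

## 4 Canonical Features

For the problems without phases the method also orders a collection canonically. A *string canonization* routine takes generators of a group and a string $x$. It returns a group element $g$ such that $gx$ depends only on the generators and on the orbit of $x$. Such a routine also solves S.I. Babai [11] gives one that runs in quasipolynomial time.

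**Theorem 5:** Fix $n$, $p$, the presentation of $F$ and the generators of $G$. In polynomial time with a string canonization routine, one can relabel a collection by an element of $G$ and compute a list of words and traces with the following property. Two collections satisfy (1) without phases if and only if their lists are identical. In that case the relabelled collections are simultaneously unitarily similar.

**Proof:** We first canonize a vector $u$ in the setting of Theorem 2. Form its string, and move $u$ by the element that canonizes the string. Replace the group by the stabilizer of the canonical string, and repeat until the group stops shrinking.

Take two vectors in the same orbit. The two runs produce the same canonical strings, hence the same generators and the same lists of subgroups. After each step the two vectors lie in one orbit of the new group. By $(*)$ the final group fixes them, so they coincide.

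Now run the refinement with $t=1$ throughout. Then $G_j$ acts linearly on $\bigoplus_e\mathcal Y_e$ itself. The set $W_j$, the blocks and the matrices of this action are determined by the traces of length at most $2j$. Relabelling the collection by $g\in G_j$ leaves those traces unchanged and replaces $K$ by $gK$. In round $j$ we relabel so that $K$ becomes canonical.

By induction, two equivalent inputs have the same traces up to length $2j+2$ after round $j$, and the same generators for $G_{j+1}$. At the end we output $Z_{n^2}$ and the traces of its words. Equivalent inputs give identical lists. Conversely, identical lists make the relabelled collections simultaneously unitarily similar, by Lemma 1. ∎

The reduction of Section 2.5 gives the same statement for S.U.Eq without phases.

## 5 Conclusion

For exact algebraic input, S.U.S and S.U.Eq with unknown phases and an unknown relabelling from a given group are polynomial time equivalent to String Isomorphism. Unknown phases alone leave the problems in polynomial time. Unordered collections can be compared in quasipolynomial time, and a polynomial algorithm for them would put Graph Isomorphism in P.

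The exponents in our reduction are large and we have not tried to lower them. We leave open whether the case $G=S_p$ reduces to Graph Isomorphism itself, and whether Theorem 5 extends to the problems with phases.
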